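\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{idea}[theorem]{Idea}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Tr}{Trace}

\begin{document}

\title[The deformation theorem for second moments]{A short proof of the Hall--Ho deformation theorem for second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the characteristic polynomial of a random matrix plus an independent Gaussian elliptic matrix. Hall and Ho proved that, as far as the second moment of this polynomial is concerned, running the heat flow is equivalent to changing the covariance parameter of the elliptic matrix while its variance is held fixed.

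We give a short, self-contained proof that involves no differential equations. The heat flow is written as an average over one GUE matrix, and its complex conjugate as an average over another. The theorem then reduces to a comparison of three dot products. The argument covers the full range of parameters, including the degenerate ones.

We also reprove the multiplicative version of the theorem, for Brownian motion in the general linear group, by applying It\^{o}'s formula to exterior powers.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Heat flow on polynomials}

Fix a positive integer $N$. If $p$ is a polynomial of degree $N$ and $t$ is a complex number, the \textbf{heat flow} takes $p$ to the polynomial
\begin{equation}
\exp\left(\frac{t}{2N}\frac{d^2}{dz^2}\right)p(z)
=\sum_{0\le k\le N/2}\frac{1}{k!}\left(\frac{t}{2N}\right)^k p^{(2k)}(z).
\label{heat}
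\end{equation}
Hall and Ho \cite{HH} made several conjectures about the roots of (\ref{heat}) for large $N$. Their conjecture for general polynomials \cite[Conjecture 1.4]{HH} is proved in a recent preprint of Hall and Vu \cite{HV}, which also surveys the other work on the problem. The conjectures were motivated by an exact identity for random matrices of fixed size. That identity is the subject of this paper.

\subsection{Motivation from random matrix theory}

A \textbf{GUE matrix} is an $N\times N$ Hermitian matrix $H$ whose entries are centered and jointly Gaussian, with
\begin{equation}
\E\{H_{ij}H_{kl}\}=\frac1N\delta_{il}\delta_{jk}.
\label{gue}
\end{equation}
In particular, the entries on and above the diagonal are independent. An \textbf{elliptic matrix} is a combination
\begin{equation}
Z=e^{i\theta}(aH_1+ibH_2)
\label{elliptic}
\end{equation}
of two independent GUE matrices, where $a,b,\theta$ are real and $(a,b)\neq(0,0)$. Following \cite{HH}, we write $Z=Z_{s,\tau}$, where
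\begin{equation}
s=\frac1N\E\{\Tr(Z^*Z)\},\qquad s-\tau=\frac1N\E\{\Tr(Z^2)\}.
\label{stau}
\end{equation}
Explicitly, $s=a^2+b^2$ and $s-\tau=e^{2i\theta}(a^2-b^2)$. The possible parameters are therefore those with $s>0$ and $|\tau-s|\le s$. For example, $Z_{1,0}$ is a GUE matrix and $Z_{1,1}$ is a Ginibre matrix.

Let $X_0$ be independent of the elliptic matrix. Roughly, \cite[Conjecture 2.3]{HH} predicts that the heat flow for time $\tau-\tau_0$ carries the eigenvalue distribution of $X_0+Z_{s,\tau_0}$ to that of $X_0+Z_{s,\tau}$ as $N\to\infty$. The main evidence given in \cite{HH} is a statement about the \textbf{second moment} $\E\{|p(z)|^2\}$ of the random polynomials involved. Assiotis \cite{As} later used this statement in proving that the heat flow takes the eigenvalues of a Ginibre matrix to the semicircle law.

\subsection{The main results}

We give new proofs of two theorems, both due to Hall and Ho. The first is \cite[Theorem 2.7]{HH}.

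\begin{theorem}[Deformation theorem, additive case]
\label{add.thm}
Let $s>0$, and let $\tau_0,\tau\in\C$ satisfy $|\tau_0-s|\le s$ and $|\tau-s|\le s$. Let $X_0$ be any $N\times N$ complex random matrix independent of $Z_{s,\tau_0}$ and of $Z_{s,\tau}$. Then for every $z\in\C$,
\begin{multline}
\E\left\{|\det(zI-X_0-Z_{s,\tau})|^2\right\}\\
=\E\left\{\left|\exp\left(\frac{\tau-\tau_0}{2N}\frac{d^2}{dz^2}\right)\det(zI-X_0-Z_{s,\tau_0})\right|^2\right\}.
\label{add.eq}
\end{multline}
\end{theorem}

To state the second, replace $H_1$ and $H_2$ in (\ref{elliptic}) by independent Hermitian Brownian motions that are GUE matrices at time $1$. Call the resulting process $Z_{s,\tau}(r)$. Let $B_{s,\tau}$ be the value at $r=1$ of the solution of the It\^{o} equation
\begin{equation}
dB(r)=B(r)\left(i\,dZ_{s,\tau}(r)-\frac{s-\tau}{2}\,I\,dr\right),\qquad B(0)=I.
\label{sde}
\end{equation}
The heat flow for this model is built from the operator
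\[
\mathcal{L}=z^2\frac{d^2}{dz^2}-(N-2)z\frac{d}{dz}-N,
\]
acting on polynomials of degree at most $N$. The following is \cite[Theorem 6.5]{HH}.

\begin{theorem}[Deformation theorem, multiplicative case]
\label{mult.thm}
Let $s$, $\tau_0$, and $\tau$ be as in Theorem \ref{add.thm}. Let $A_0$ be any $N\times N$ complex random matrix independent of $B_{s,\tau_0}$ and of $B_{s,\tau}$. Then for every $z\in\C$,
\begin{multline}
\E\left\{|\det(zI-A_0B_{s,\tau})|^2\right\}\\
=\E\left\{\left|\exp\left(-\frac{\tau-\tau_0}{2N}\mathcal{L}\right)\det(zI-A_0B_{s,\tau_0})\right|^2\right\}.
\label{mult.eq}
\end{multline}
\end{theorem}

We make no moment assumption on $X_0$ or $A_0$, and both identities are understood in $[0,\infty]$. The two sides are finite if the entries of $X_0$, respectively $A_0$, have moments of all orders.

Our proof of Theorem \ref{add.thm} can be summarized as follows.

\begin{idea}
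On average, the heat flow adds a complex multiple of a GUE matrix. In a second moment, the polynomial and its conjugate receive independent GUE matrices. This changes the covariance of $Z$ with itself but not its covariance with $Z^*$. By (\ref{stau}), it changes $\tau$ but not $s$.
\end{idea}

\subsection{Comparison to earlier work}

The only earlier proofs of the two theorems that we know are those of \cite{HH}. The additive proof there begins with an evolution equation in $\tau$ for the law of $Z_{s,\tau}$, based on work of Driver, Hall, and Kemp \cite{DHK}. A computation with resolvents and trace identities then converts derivatives in the matrix variable into derivatives in $z$. This gives two PDEs for the second moment in the open disk $|\tau-s|<s$, and a uniqueness argument finishes the proof. We replace these steps by one expansion of a determinant and the formula $\E\{e^{\xi}\}=e^{\E\{\xi^2\}/2}$ for a centered Gaussian $\xi$. The values $\tau_0$ and $\tau$ are compared directly, so the boundary of the disk needs no special attention.

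The individual ingredients are classical, although we prove them here. Lemma \ref{average.lem} is the known formula for the mean characteristic polynomial of a GUE matrix with a source, and it may be viewed as an integrated form of \cite[Lemma 2.10]{HH}. The counting argument for it goes back to Godsil and Gutman \cite{GG}, and appears for a diagonal source in Forrester \cite[Section 2]{Fo}. Lemma \ref{dot.lem} is a weak form of the Isserlis--Wick theorem \cite{Is}. Averaging over a complex Gaussian shift is a standard way of producing Hermite polynomials and Wick products (for background, see \cite{Ja}), and the use of independent copies is the familiar replica device. Our contribution is to observe that these tools together yield Theorem \ref{add.thm}.

The closest argument in spirit concerns a scalar identity, which says that the heat flow is an isometry between two Gaussian $L^2$ norms on polynomials. Assiotis \cite[Proposition 2.1]{As} deduces that identity from \cite{DHK}, and Vu \cite[Section 2]{Vu} proves it with a Gaussian generating function. There too, the point is that the mixed covariance does not change.

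In the multiplicative case, the proof in \cite{HH} uses results of \cite{DHK} about heat kernels and commuting invariant operators on $GL(N;\C)$, followed by a second resolvent computation. Ours uses exterior powers and basic It\^{o} calculus. Linear equations for tensor moments are a standard tool for Brownian motion on matrix groups; see L\'evy \cite{Le}. The mean characteristic polynomial of unitary Brownian motion is computed, one coefficient at a time, by Kabluchko \cite{Ka}.

\section{The additive case}

In this section, we establish two lemmas and then deduce Theorem \ref{add.thm}.

\subsection{The heat flow as an average}

\begin{lemma}
\label{average.lem}
Let $M$ be a fixed $N\times N$ complex matrix and let $H$ be a GUE matrix. Then for all $\alpha,z\in\C$,
\[
\E\{\det(zI-M-\alpha H)\}=\exp\left(-\frac{\alpha^2}{2N}\frac{d^2}{dz^2}\right)\det(zI-M).
\]
\end{lemma}

\begin{proof}
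Put $Q=zI-M$ and $p(z)=\det Q$. By the definition of the determinant,
\[
\det(Q-\alpha H)=\sum_{S\subset\{1,\dots,N\}}(-\alpha)^{|S|}\sum_{\pi}\operatorname{sgn}(\pi)\prod_{i\in S}H_{i\pi(i)}\prod_{i\notin S}Q_{i\pi(i)},
\]
where $\pi$ runs over the permutations of $\{1,\dots,N\}$. No entry of $H$ occurs twice in the product over $S$. By independence, this product has mean zero unless its factors can be grouped into pairs $H_{ij}H_{ji}$ with $i\ne j$, that is, unless $\pi$ splits $S$ into $2$-cycles.

If $|S|=2k$, there are $(2k)!/(2^kk!)$ such splittings. Each has sign $(-1)^k$ and gives a product with mean $N^{-k}$. The rest of $\pi$ is an arbitrary permutation of the complement $S^c$. Thus,
\[
\E\{\det(Q-\alpha H)\}=\sum_{0\le k\le N/2}\frac{(2k)!}{k!}\left(-\frac{\alpha^2}{2N}\right)^k\sum_{|S|=2k}\det(Q_{ij})_{i,j\in S^c}.
\]
The inner sum is the coefficient of $h^{2k}$ in $\det(Q+hI)=p(z+h)$, which is $p^{(2k)}(z)/(2k)!$. Comparison with (\ref{heat}) completes the proof.
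\end{proof}

\subsection{Moments of a pair of Gaussian matrices}

Let $H_1,\dots,H_4$ be independent GUE matrices. For $u,v\in\C^4$, set
\[
H(u)=\sum_{j=1}^4u_jH_j,\qquad u\cdot v=\sum_{j=1}^4u_jv_j.
\]
Note that the dot product is bilinear, with no conjugates, and that $H(u)^*=H(\bar u)$.

\begin{lemma}
\label{dot.lem}
Let $f(U,V)$ be a holomorphic polynomial in the entries of two matrices. Then $\E\{f(H(u),H(v))\}$ depends on $u$ and $v$ only through $u\cdot u$, $u\cdot v$, and $v\cdot v$.
\end{lemma}

\begin{proof}
A standard real Gaussian $g$ satisfies $\E\{e^{cg}\}=e^{c^2/2}$ for all $c\in\C$. Hence $\E\{e^\xi\}=e^{\E\{\xi^2\}/2}$ whenever $\xi$ is a complex linear combination of independent standard real Gaussians. We apply this to $\xi=\Tr(CH(u)+DH(v))$, where $C$ and $D$ are complex matrices. By (\ref{gue}),
\[
\E\{e^{\xi}\}=\exp\left(\frac{(u\cdot u)\Tr(C^2)+2(u\cdot v)\Tr(CD)+(v\cdot v)\Tr(D^2)}{2N}\right).
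\]
The mean of any monomial in the entries of $H(u)$ and $H(v)$ is a partial derivative of this function at $C=D=0$.
\end{proof}

\subsection{Proof of Theorem \ref{add.thm}}

\begin{proof}
By independence and Tonelli's theorem, we may assume that $X_0$ is deterministic. By (\ref{elliptic}) and (\ref{stau}), we may take $Z_{s,\tau_0}=H(x)$ and $Z_{s,\tau}=H(y)$, where $x=(x_1,x_2,0,0)$ and $y=(y_1,y_2,0,0)$ satisfy
\[
x\cdot\bar x=y\cdot\bar y=s,\qquad x\cdot x=s-\tau_0,\qquad y\cdot y=s-\tau.
\]
Define
\[
f(U,V)=\det(zI-X_0-U)\det(\bar zI-X_0^*-V),
\]
so that the left-hand side of (\ref{add.eq}) is $\E\{f(H(y),H(\bar y))\}$.

Let $q$ be the heat-evolved polynomial on the right-hand side of (\ref{add.eq}). Choose $\alpha\in\C$ with $\alpha^2=\tau_0-\tau$, and put
\[
u=(x_1,x_2,\alpha,0),\qquad v=(\bar x_1,\bar x_2,0,\bar\alpha).
\]
We apply Lemma \ref{average.lem} to $M=X_0+H(x)$, once with $H_3$ and once with $H_4$, and conjugate the second result. With $\E_j$ denoting the average over $H_j$ alone, this gives
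\[
q(z)=\E_3\{\det(zI-X_0-H(u))\},\qquad
\overline{q(z)}=\E_4\{\det(\bar zI-X_0^*-H(v))\}.
\]
The first determinant does not involve $H_4$, and the second does not involve $H_3$. Multiplying and then averaging over $H_1$ and $H_2$, we obtain
\[
\E\{|q(z)|^2\}=\E\{f(H(u),H(v))\}.
\]
Finally,
\[
u\cdot u=s-\tau=y\cdot y,\qquad u\cdot v=s=y\cdot\bar y,\qquad v\cdot v=s-\bar\tau=\bar y\cdot\bar y.
\]
By Lemma \ref{dot.lem}, the two sides of (\ref{add.eq}) are equal.
\end{proof}

\begin{remark}
Suppose the entries of $X_0$ have moments of all orders. The PDEs of \cite[Proposition 2.8]{HH} now follow from the theorem. Indeed, $q$ is a holomorphic polynomial in $(z,\tau)$ with $\partial_\tau q=\frac1{2N}\partial_z^2q$. Multiplying by $\bar q$ and taking the mean shows that the common value of the two sides of (\ref{add.eq}) satisfies the same equation. Being real, it also satisfies the conjugate equation.
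\end{remark}

\begin{remark}
The proof shows what is special about the second moment. To treat $|q(z)|^4$, we would need two copies of $u$, with $\alpha$ in different slots. Their dot product would be $s-\tau_0$ rather than $s-\tau$. In fact, the analog of (\ref{add.eq}) for fourth moments already fails when $N=1$. In that case the heat flow is the identity, whereas $\E\{|Z_{s,\tau}|^4\}=2s^2+|s-\tau|^2$.
\end{remark}

\section{The multiplicative case}

In this section, we prove Theorem \ref{mult.thm}. The proof again separates the two covariances of $Z=Z_{s,\tau}$, which by (\ref{gue}) and (\ref{elliptic}) are
\begin{equation}
\E\{Z_{ij}Z_{mn}\}=\frac{s-\tau}{N}\delta_{in}\delta_{jm},\qquad
\E\{Z_{ij}\overline{Z_{mn}}\}=\frac{s}{N}\delta_{im}\delta_{jn}.
\label{cov}
\end{equation}
The first will contribute only scalar factors, which are matched by the heat flow. The second does not involve $\tau$.

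\subsection{The dynamics of the exterior powers}

For $0\le k\le N$, let $\Lambda_k(M)$ be the matrix, in the standard basis, of the map
\[
w_1\wedge\dots\wedge w_k\mapsto Mw_1\wedge\dots\wedge Mw_k
\]
on the $k$th exterior power of $\C^N$, with $\Lambda_0(M)=1$. Then $\Lambda_k(MM')=\Lambda_k(M)\Lambda_k(M')$. The diagonal entries of $\Lambda_k(M)$ are the principal $k\times k$ minors of $M$, so that
\begin{equation}
\det(zI-M)=\sum_{k=0}^N(-1)^kz^{N-k}\Tr\Lambda_k(M).
\label{charpoly}
\end{equation}
Meanwhile, $\mathcal{L}z^j=(j-N)(j+1)z^j$, and therefore
\begin{equation}
\exp\left(-\frac{t}{2N}\mathcal{L}\right)z^{N-k}=e^{t\lambda_k}z^{N-k},\qquad
\lambda_k=\frac{k(N-k+1)}{2N}.
\label{eigen}
\end{equation}

\begin{proposition}
\label{tensor.prop}
For $s>0$ and $|\tau-s|\le s$, define
\[
M_k^\tau=e^{(s-\tau)\lambda_k}\Lambda_k(B_{s,\tau}).
\]
Then for $0\le k,l\le N$, the matrix $\E\{M_k^\tau\otimes\overline{M_l^\tau}\}$ does not depend on $\tau$. Here the bar denotes entrywise conjugation.
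\end{proposition}

\begin{proof}
Let $L_k(W)$ and $R_k(W)$ be the parts of $\Lambda_k(I+W)$ of degrees one and two in $W$. Thus, $L_k(W)$ is the sum of the $k$ ways of applying $W$ to one factor of a wedge product, and $R_k(W)$ is the sum of the $\binom k2$ ways of applying $W$ to two factors. The first identity in (\ref{cov}) says that
\[
\E\{Zw\otimes Zw'\}=\frac{s-\tau}{N}\,w'\otimes w,\qquad w,w'\in\C^N.
\]
Since exchanging two factors of a wedge product changes its sign, we have
\begin{equation}
L_k(I)=kI,\qquad \E\{R_k(iZ)\}=\binom k2\frac{s-\tau}{N}I.
\label{drift}
\end{equation}

Now let $B(r)$ solve (\ref{sde}). The Taylor expansion of $\Lambda_k$ at $B$ can be read off from $\Lambda_k(B+BW)=\Lambda_k(B)\Lambda_k(I+W)$. Hence It\^{o}'s formula and (\ref{drift}) give
\begin{align*}
d\Lambda_k(B)&=\Lambda_k(B)\left(iL_k(dZ)-\frac{s-\tau}{2}L_k(I)\,dr+\E\{R_k(iZ)\}\,dr\right)\\
&=\Lambda_k(B)\bigl(iL_k(dZ)-(s-\tau)\lambda_kI\,dr\bigr),
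\end{align*}
where $dZ$ stands for $dZ_{s,\tau}(r)$. The process $M_k(r)=e^{r(s-\tau)\lambda_k}\Lambda_k(B(r))$ therefore satisfies $dM_k=iM_kL_k(dZ)$. By the product rule, $P=M_k\otimes\overline{M_l}$ satisfies $P(0)=I$ and
\begin{equation}
dP=P\left(iL_k(dZ)\otimes I-iI\otimes\overline{L_l(dZ)}+K\,dr\right),
\label{Psde}
\end{equation}
where $K=\E\{L_k(Z)\otimes\overline{L_l(Z)}\}$. Since $L_k$ and $L_l$ are complex linear, $K$ is determined by the second identity in (\ref{cov}). In particular, it does not depend on $\tau$.

A stochastic differential equation with time-independent Lipschitz coefficients and a deterministic initial value has a unique solution, whose second moment is bounded on $[0,1]$; see \cite[Chapter 5, Theorems 2.5 and 2.9]{KS}. This applies to the linear equation (\ref{Psde}), so its stochastic integrals have mean zero. It follows that $\frac{d}{dr}\E\{P\}=\E\{P\}K$, and thus
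\[
\E\{M_k^\tau\otimes\overline{M_l^\tau}\}=\E\{P(1)\}=e^{K}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{mult.thm}}

\begin{proof}
As in the additive case, we may assume that $A_0$ is deterministic. Let $\sigma$ be either $\tau_0$ or $\tau$. By (\ref{charpoly}) and (\ref{eigen}),
\begin{multline*}
\exp\left(-\frac{\tau-\sigma}{2N}\mathcal{L}\right)\det(zI-A_0B_{s,\sigma})\\
=\sum_{k=0}^N(-1)^ke^{(\tau-s)\lambda_k}z^{N-k}\Tr\bigl(\Lambda_k(A_0)M_k^\sigma\bigr).
\end{multline*}
The squared modulus of this sum is a linear combination of the entries of the matrices $M_k^\sigma\otimes\overline{M_l^\sigma}$, with deterministic coefficients that do not involve $\sigma$. By Proposition \ref{tensor.prop}, its mean is the same for $\sigma=\tau$ as for $\sigma=\tau_0$. These two means are the two sides of (\ref{mult.eq}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{As} T. Assiotis, \emph{On the heat flow conjecture for random matrices}, preprint, arXiv:2608.05185 (2026).

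\bibitem{DHK} B. K. Driver, B. C. Hall, and T. Kemp, \emph{The complex-time Segal--Bargmann transform}, J. Funct. Anal. \textbf{278} (2020), 108303.

\bibitem{Fo} P. J. Forrester, \emph{The averaged characteristic polynomial for the Gaussian and chiral Gaussian ensembles with a source}, J. Phys. A \textbf{46} (2013), 345204; arXiv:1203.5838.

\bibitem{GG} C. D. Godsil and I. Gutman, \emph{On the matching polynomial of a graph}, in Algebraic Methods in Graph Theory (Szeged, 1978), North-Holland, 1981, 241--249.

\bibitem{HH} B. C. Hall and C.-W. Ho, \emph{The heat flow conjecture for polynomials and random matrices}, Lett. Math. Phys. \textbf{115} (2025), article 60; arXiv:2202.09660. Results are numbered as in the published version.

\bibitem{HV} B. C. Hall and T. Vu, \emph{Heat flow on polynomials: A proof of the heat flow conjecture and universality}, preprint, arXiv:2612.39626 (2026).

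\bibitem{Is} L. Isserlis, \emph{On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables}, Biometrika \textbf{12} (1918), 134--139.

\bibitem{Ja} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Ka} Z. Kabluchko, \emph{Lee--Yang zeroes of the Curie--Weiss ferromagnet, unitary Hermite polynomials, and the backward heat flow}, arXiv:2203.05533 (2022).

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, second edition, Springer, 1991.

\bibitem{Le} T. L\'evy, \emph{Schur--Weyl duality and the heat kernel measure on the unitary group}, Adv. Math. \textbf{218} (2008), 537--575.

\bibitem{Vu} T. Vu, \emph{Deterministic elliptic universality for polynomial heat flow}, preprint, arXiv:2612.38434 (2026).

\end{thebibliography}

\end{document}
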